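# The Privacy Budget That the Sparse Vector Technique Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Vector Technique (SVT) of Lyu, Su and Li divides its privacy budget among the threshold, the comparisons and the released values. We study how much of this spending is necessary under pure differential privacy.

Suppose that $k$ queries of sensitivity $\Delta$ must be compared with a threshold to within $\pm\tau$, and that up to $c$ positive answers must be released to within $\pm\alpha$. Let
$$F=\frac{2c\Delta\lambda}{1-e^{-2\lambda\alpha}},\qquad \lambda=\frac{\ln(k/c)}{2\tau}.$$
For a fixed failure probability, as $c\to\infty$ and $k/c\to\infty$ with $F=o(c)$, the optimal worst-case budget is $(1+o(1))F$. For monotonic queries it is half of that. Thus the extra cost of releasing values decays exponentially in $\alpha$, whereas a separate measurement phase costs order $1/\alpha$. A simple interactive algorithm attains the bound. The lower bound holds for all algorithms on datasets of unrestricted size, even non-interactive ones.

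We also consider the variance of the comparison noise, which Lyu, Su and Li minimize by a budget ratio of $1:(2c)^{2/3}$. For unbounded streams, $\epsilon\le1$ and large $c$, the optimum over all noise sequences drawn in advance, however correlated, is $(4c^2+\Theta(c^{4/3}))\Delta^2/\epsilon^2$. The exponent $2/3$ therefore cannot be improved in this class.

## 1. Introduction

SVT is a basic tool for satisfying differential privacy (DP) [5, 6]. It compares a stream of queries with a threshold and stops after $c$ positive outcomes. The standard version, due to Lyu, Su and Li [11], spends $\epsilon_1$ on perturbing the threshold, $\epsilon_2$ on perturbing the queries, and $\epsilon_3$ on measuring the queries found to be positive. It satisfies $(\epsilon_1+\epsilon_2+\epsilon_3)$-DP. In this paper we ask how far this accounting can be improved.

Our first goal is to understand the split between testing and measuring. In [6, 11] these are separate phases, and their costs add. With query noise of scale $1/\lambda$, testing costs $2c\Delta\lambda$. Measuring $c$ values to within $\pm\alpha$ costs about $c\Delta/\alpha$, even after Laplace noise is replaced by the $\ell_\infty$ mechanism of [12]. We show that the two tasks together cost only
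$$F=2c\Delta\lambda+\frac{2c\Delta\lambda}{e^{2\lambda\alpha}-1},$$
up to lower-order terms. The table gives both leading terms in units of $c\Delta\lambda$.

| $\lambda\alpha$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| Separate phases | 4 | 3 | 2.5 | 2.25 |
| This paper | 3.164 | 2.313 | 2.037 | 2.001 |

Our second goal is to learn whether some other algorithm can do better, perhaps by seeing all the queries first. For that setting, [11] recommends the Exponential Mechanism (EM) over SVT. We show that in the worst case, when $c$ and $k/c$ are large, no algorithm improves on the leading term $F$.

Our third goal is to understand the split between threshold and queries. The allocation in [11] gives the threshold a fraction $\Theta(c^{-2/3})$ of the budget. One might hope to avoid this overhead by correlating the noise in a more elaborate way. We prove that this is impossible for noise drawn in advance.

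In summary, we make the following contributions.

1. We give a numeric SVT with budget $(1+o(1))F$ as $c\to\infty$ and $k/c\to\infty$, for a fixed failure probability. For monotonic queries it needs half as much (Theorems 3 and 4).
2. For $k\ge3c$, we prove that every algorithm that is accurate on datasets of all sizes needs budget at least $(1-5/\sqrt c-3F/c)F$, or half as much for counting queries (Theorem 5). The bounds match when $F=o(c)$, which includes every bounded budget.
3. For unbounded streams, $\epsilon\le1$ and large $c$, we prove that the least comparison variance over all noise sequences drawn in advance is $(4c^2+\Theta(c^{4/3}))\Delta^2/\epsilon^2$ (Theorem 7).

Section 2 gives definitions. Sections 3, 4 and 5 prove the three results in turn. Section 6 discusses related work, and Section 7 concludes.

## 2. Background

Two datasets are *neighbors* if one is obtained from the other by adding a tuple. An algorithm $\mathcal A$ is *$\epsilon$-DP* if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]$ for all neighbors $D,D'$ and all events $S$. In the interactive setting, this must hold for the transcript with every adaptive analyst.

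Every query has sensitivity at most $\Delta$, that is, $|q(D)-q(D')|\le\Delta$ for neighbors. Queries are *monotonic* if, for each pair of neighbors, no query increases while another decreases. Counting queries are an example.

A *numeric SVT* receives a threshold $T$ and queries $q_1,\dots,q_k$. It answers each with $\bot$ (a negative outcome) or with a real number $a_i$ (a positive outcome). It stops at the $c$-th positive outcome or at the end of the stream.

**Definition 1.** A numeric SVT is *$(\tau,\alpha,\beta)$-accurate* if, on every input, the following hold simultaneously with probability at least $1-\beta$:

- every negative outcome has $q_i(D)\le T+\tau$;
- every positive outcome has $q_i(D)\ge T-\tau$ and $|a_i-q_i(D)|\le\alpha$.

In Sections 3 and 4 we assume $k\ge3c$, $\tau>0$, $\alpha>0$ and $0<\beta\le1/2$. We write
$$\ell=\ln(k/c)>1,\qquad \lambda=\frac{\ell}{2\tau},\qquad A=\frac{2\lambda}{1-e^{-2\lambda\alpha}},\qquad F=c\Delta A .$$
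Since $1-e^{-s}\le\min\{1,s\}$, we have
$$A\ge2\lambda\ge1/\tau,\qquad A\ge1/\alpha. \tag{1}$$
We write $\mathsf{Exp}(b)$ for an exponential random variable with mean $b$.

## 3. SVT with Numeric Outputs

Alg. 1 has positive parameters $\epsilon_0,\lambda_0,\tau_0,\alpha_0$. We require $\theta:=e^{1-2\lambda_0\tau_0}\le1/2$.

> **Algorithm 1: SVT with tilted measurements.**
>
> 1. Draw $\rho$ and $\sigma$ independently from $\mathsf{Exp}(\Delta/\epsilon_0)$.
> 2. For each query, let $x_i=q_i(D)-T$ and perform steps 3–5.
> 3. Draw $\nu_i$ from $\mathsf{Exp}(1/\lambda_0)$, and draw $U_i$ uniformly from $[0,1/\lambda_0]$.
> 4. If $x_i+\nu_i\ge\tau_0+\rho$ and $x_i+\tau_0+\sigma>U_i$, output $a_i=q_i(D)+\xi_i$. Here $\xi_i$ is fresh noise with density proportional to $e^{\lambda_0s}$ on $[-\alpha_0-\rho,\ \alpha_0+\sigma]$. Otherwise output $\bot$.
> 5. Stop if $c$ outcomes have been positive.

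The saving comes from the tilt of $\xi_i$. Below the noisy threshold, the chance of passing the first test is proportional to $e^{\lambda_0x_i}$. Within its window, the density of a given released value is proportional to $e^{-\lambda_0x_i}$. These factors cancel. The second test is a guard against false positives far below the threshold. It lets the margin scale with $\ln(k/c)$ instead of $\ln k$.

### 3.1 Privacy Proof for Alg. 1

As in [11], we condition on the hidden noise and treat negative and positive outcomes separately. Let $\varphi(s)=\min\{1,\max\{0,\lambda_0s\}\}$. Given $(\rho,\sigma)=(z,w)$, a query with $x_i=x$ is positive with probability
$$P(x,z,w)=\min\{1,e^{\lambda_0(x-z-\tau_0)}\}\;\varphi(x+w+\tau_0).$$

We compare $(x,z,w)$ with $(x',z',w')$ under two kinds of moves.

- In an **up move**, $x\le x'\le x+\Delta$ and $(z',w')=(z+\Delta,w)$.
- In a **down move**, $x-\Delta\le x'\le x$ and $(z',w')=(z,w+\Delta)$.

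Both moves satisfy
$$x'-z'\le x-z,\qquad x+w\le x'+w'\le x+w+\Delta. \tag{2}$$

**Lemma 1.** *Under either move, $1-P(x,z,w)\le e^{2\theta\lambda_0\Delta}\,(1-P(x',z',w'))$.*

*Proof.* Call the two probabilities $P$ and $P'$. By (2), the first factor of $P$ does not increase.

If $x+w+\tau_0\ge1/\lambda_0$, the second factor is already $1$, so $P'\le P$.

Otherwise $x<1/\lambda_0-\tau_0$, so the first factor is at most $\theta$. The second factor increases by at most $\lambda_0\Delta$. Hence $P'\le P+\theta\lambda_0\Delta$ and $P'\le1/2$, which gives $(1-P)/(1-P')\le1+2\theta\lambda_0\Delta$. ∎

Given $(z,w)$, the density of the positive outcome $a_i=T+b$ is
$$g_b(x,z,w)=\frac{\lambda_0e^{\lambda_0b}\,e^{-\lambda_0\max\{x,\ \tau_0+z\}}}{W(z,w)}\;\varphi(x+w+\tau_0)\;\mathbf 1[x-z-\alpha_0\le b\le x+w+\alpha_0],$$
where $W(z,w)=e^{\lambda_0(\alpha_0+w)}-e^{-\lambda_0(\alpha_0+z)}$. Put $A_0=2\lambda_0/(1-e^{-2\lambda_0\alpha_0})$.

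**Lemma 2.** *Under either move, $g_b(x,z,w)\le e^{\Delta A_0/2}\,g_b(x',z',w')$.*

*Proof.* By (2), neither the factor $\varphi$ nor the indicator decreases. For $z,w\ge0$,
$$\partial_z\ln W=\frac{\lambda_0}{e^{\lambda_0(2\alpha_0+z+w)}-1}\le\frac{A_0}2-\lambda_0,\qquad
\partial_w\ln W=\frac{\lambda_0}{1-e^{-\lambda_0(2\alpha_0+z+w)}}\le\frac{A_0}2 .$$
In an up move, $\max\{x,\tau_0+z\}$ grows by at most $\Delta$, and $\ln W$ grows by at most $\Delta(A_0/2-\lambda_0)$. In a down move, the maximum does not grow, and $\ln W$ grows by at most $\Delta A_0/2$. ∎

**Theorem 3.** *On at most $k$ adaptively chosen queries, Alg. 1 is $\epsilon$-DP with*
$$\epsilon=2\epsilon_0+c\Delta A_0+4k\theta\lambda_0\Delta .$$
*If the queries are monotonic, it is $(\epsilon/2)$-DP.*

*Proof.* We may assume that the analyst is deterministic, so a transcript determines its queries. Fix a transcript with negative outcomes $I_\bot$ and positive outcomes $I_\top$. As a function of the vector $\mathbf x=(x_i)$, its density is
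$$L(\mathbf x)=\int_0^\infty\!\!\int_0^\infty\frac{\epsilon_0^2}{\Delta^2}e^{-\epsilon_0(z+w)/\Delta}\prod_{i\in I_\bot}\bigl(1-P(x_i,z,w)\bigr)\prod_{i\in I_\top}g_{a_i-T}(x_i,z,w)\,dz\,dw .$$

Suppose that all coordinates of $\mathbf x'-\mathbf x$ lie in $[0,\Delta]$, or that all lie in $[-\Delta,0]$. Apply the corresponding move to every factor. The density of $(z,w)$ changes by the factor $e^{-\epsilon_0}$, and the shifted quadrant is contained in the original one. Since $|I_\bot|\le k$ and $|I_\top|\le c$, Lemmas 1 and 2 give $L(\mathbf x)\le e^{\epsilon/2}L(\mathbf x')$. This proves the monotonic case.

In general, first move up from $\mathbf x$ to the coordinatewise maximum of $\mathbf x$ and $\mathbf x'$, and then move down to $\mathbf x'$. ∎

If the guard is removed, then $\varphi\equiv1$ and Lemma 1 holds with factor $1$. The algorithm is then $(2\epsilon_0+c\Delta A_0)$-DP on streams of any length.

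### 3.2 Choosing the Parameters

**Theorem 4.** *Let $\eta=\sqrt{2\ln(2/\beta)/c}$, and suppose that $\eta\le1/2$. With suitable parameters, Alg. 1 is $(\tau,\alpha,\beta)$-accurate and $\epsilon$-DP for*
$$\epsilon=\left[\eta+\frac1{1-\eta}\Bigl(1+\frac{1+\ln\ell}{\ell}\Bigr)\Bigl(1+\frac2\ell\Bigr)\right]F .$$
*For monotonic queries it is $(\epsilon/2)$-DP.*

*Proof.* Take
$$\epsilon_0=\frac{\eta F}2,\qquad\tau_0=(1-\eta)\tau,\qquad\alpha_0=(1-\eta)\alpha,\qquad\lambda_0=\frac{\ell+1+\ln\ell}{2\tau_0}.$$
Then $\theta=c/(k\ell)\le1/2$. Since $\lambda_0\alpha_0\ge\lambda\alpha$, we have $c\Delta A_0\le(\lambda_0/\lambda)F$. By (1), $4k\theta\lambda_0\Delta\le(2/\ell)(\lambda_0/\lambda)F$. Theorem 3 now gives the privacy claim.

With probability at least $1-\beta$,
$$\max\{\rho,\sigma\}\le\frac{\Delta}{\epsilon_0}\ln\frac2\beta=\frac\eta A\le\eta\min\{\tau,\alpha\}.$$
Assume this event. A positive outcome has $x_i>-\tau_0-\sigma\ge-\tau$ and $|\xi_i|\le\alpha$. A query with $x_i>\tau$ passes the first test because $\tau\ge\tau_0+\rho$, and it passes the guard because $2\tau_0>1/\lambda_0$. ∎

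## 4. SVT versus Non-interactive Algorithms

We now show that $F$ is necessary, even for an easier task. Say that an algorithm *selects and measures* if it has the following property for every threshold $T$ and every dataset on which at least $c$ queries exceed $T+\tau$. With probability at least $1-\beta$, it outputs $c$ distinct indices $i$, each with a value $a_i$, such that $q_i(D)\ge T-\tau$ and $|a_i-q_i(D)|\le\alpha$.

Every $(\tau,\alpha,\beta)$-accurate numeric SVT does this. Indeed, a run with fewer than $c$ positive outcomes answers all $k$ queries, and so gives $\bot$ to some query above $T+\tau$. The task also fits non-interactive methods, such as $c$ rounds of EM followed by measurement. The algorithm may inspect the dataset and the queries in any way.

For the hard instance, tuples come from $\mathcal U=\{-1,0,1\}^k$ or from $\mathcal U=\{0,1\}^k$, and $q_i(D)=\Delta\sum_{u\in D}u_i$. In the second case these are scaled counting queries, and so they are monotonic.

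**Theorem 5.** *Suppose that an $\epsilon$-DP algorithm selects and measures for these queries. If $\mathcal U=\{-1,0,1\}^k$, then*
$$\epsilon\ge\Bigl(1-\frac5{\sqrt c}-\frac{3F}c\Bigr)F .$$
*If $\mathcal U=\{0,1\}^k$, the same lower bound holds for $2\epsilon$.*

Rescale so that $\Delta=1$, which leaves $F$ unchanged, and put $t=\lfloor\tau\rfloor$. A *report* $y$ consists of a set $S$ of $c$ indices and, for each $i\in S$, a nonempty integer interval $J_i\subseteq[-t,\infty)$ with at most $2\alpha+1$ points. It is *correct* for $\mathbf x\in\mathbb Z^k$ if $x_i\in J_i$ for all $i\in S$.

The next lemma removes all dependence on the dataset beyond the query answers. It is proved by averaging in the Appendix.

**Lemma 6.** *There are measures $P_{\mathbf x}$ on reports, indexed by $\mathbf x\in\mathbb Z^k$ and each of total mass at most $1$, with two properties.*

1. *$P_{\mathbf x}(y)\le e^\epsilon P_{\mathbf x+u}(y)$ for all $\mathbf x$, all $y$ and all $u\in\mathcal U$.*
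2. *If at least $c$ coordinates of $\mathbf x$ exceed $\tau$, then the reports correct for $\mathbf x$ have $P_{\mathbf x}$-mass at least $1-\beta$.*

We use a volume argument in which volume is weighted by a geometric distribution. We raise the unselected coordinates and widen the interval of each selected coordinate. One inequality then captures the costs of both selection and measurement.

*Proof of Theorem 5.* First let $\mathcal U=\{-1,0,1\}^k$, and fix an integer $r\ge1$. By Lemma 6,
$$P_{\mathbf x}(y)\le e^{\epsilon r}P_{\mathbf x'}(y)\quad\text{whenever }\|\mathbf x-\mathbf x'\|_\infty\le r. \tag{3}$$

**Two distributions.** Let $\mu=\ell/(2t+2r+1)$. Let $\pi$ be the distribution on the integers $x\ge-t-2r$ with $\pi(x)\propto e^{-\mu x}$, and let $\pi'$ be $\pi$ shifted up by $r$.

A sample from $\pi$ exceeds $\tau$ with probability $e^{-\mu(2t+2r+1)}=c/k$. An integer mean of a binomial distribution is also a median [8]. So under $\pi^{\otimes k}$, at least $c$ coordinates exceed $\tau$ with probability at least $1/2$. Write $B_y$ for the set of vectors for which $y$ is correct. Then
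$$\sum_y\sum_{\mathbf x\in B_y}\pi^{\otimes k}(\mathbf x)P_{\mathbf x}(y)\ge\frac{1-\beta}2\ge\frac14. \tag{4}$$

**Widening one interval.** Let $J\subseteq[-t,\infty)$ be an integer interval with $m$ points, where $1\le m\le2\alpha+1$. Let $J^+$ extend it by $r$ points on each side. Then $J^+$ lies in the support of $\pi'$, and
$$\frac{\pi'(J^+)}{\pi(J)}=\frac{e^{2\mu r}-e^{-\mu m}}{1-e^{-\mu m}}\ge1+ra,\qquad\text{where }a=\frac{2\mu}{1-e^{-\mu(2\alpha+1)}}. \tag{5}$$

Moreover, $\pi(\cdot\mid J)$ and $\pi'(\cdot\mid J^+)$ can be coupled to differ by at most $r$. To see this, condition the second distribution on its lowest $m$ points, or on its highest $m$ points. The results are the first distribution shifted by $-r$ and by $+r$, respectively. The second distribution therefore lies between these two shifts in stochastic order, and the quantile coupling works.

**Widening a report.** Define $B_y^+$ by replacing each $J_i$ with $J_i^+$. Use the coupling above on the selected coordinates and the shift by $r$ on the others. This couples $\pi^{\otimes k}(\cdot\mid B_y)$ and $\pi'^{\otimes k}(\cdot\mid B_y^+)$ within $\ell_\infty$ distance $r$. By (3) and (5),
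$$\sum_{\mathbf x'\in B_y^+}\pi'^{\otimes k}(\mathbf x')P_{\mathbf x'}(y)\ge e^{-\epsilon r}(1+ra)^c\sum_{\mathbf x\in B_y}\pi^{\otimes k}(\mathbf x)P_{\mathbf x}(y).$$
The left sides sum to at most $1$ over all $y$. With (4), this yields
$$\epsilon r\ge c\ln(1+ra)-\ln4. \tag{6}$$

**Choosing $r$.** We have $\mu\ge\ell/(2\tau+3r)=\lambda/s$, where $s=1+3r\lambda/\ell\le1+3rA/2$. Therefore
$$\frac2a=\int_0^{2\alpha+1}e^{-\mu v}\,dv\le1+s\int_0^{2\alpha}e^{-\lambda v}\,dv=1+\frac{2s}A .$$
It follows that $A/a\le1+2rA$, and so
$$\ln(1+ra)\ge\frac{ra}{1+ra}\ge\frac{rA}{1+3rA}\ge rA(1-3rA).$$
Take $r=\lceil1/(A\sqrt c)\rceil$. Since $F=cA$, inequality (6) gives
$$\epsilon\ge F\Bigl(1-\frac{3+\ln4}{\sqrt c}-3A\Bigr),$$
which proves the first claim.

**Counting queries.** Now let $\mathcal U=\{0,1\}^k$. If $\|\mathbf x-\mathbf x'\|_\infty\le r$, then $\mathbf x'+r\mathbf 1-\mathbf x$ is a sum of $2r$ elements of $\mathcal U$. So (3) holds with $2\epsilon$ in place of $\epsilon$ and $P_{\mathbf x'+r\mathbf 1}$ in place of $P_{\mathbf x'}$. The rest of the proof is unchanged. ∎

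Fix $\beta$, and let $c\to\infty$ and $k/c\to\infty$ with $F=o(c)$. Theorems 4 and 5 show that the optimal budget is $(1+o(1))F$, and $(1+o(1))F/2$ for monotonic queries. This holds in both the interactive and the non-interactive setting. It is a worst-case statement, so it does not conflict with the advantage that [11] observed for EM on particular datasets.

## 5. Limits of Optimizing the Budget Allocation

We now turn to SVT without numeric outputs. An *additive SVT* draws a sequence $Z_1,Z_2,\dots$ in advance, independently of the data and the queries. It outputs $\top$ when $q_i(D)+Z_i\ge T_i$, outputs $\bot$ otherwise, and stops after $c$ outputs of $\top$.

The joint distribution of the $Z_i$ is arbitrary. The SVT of [11] is the case $Z_i=\nu_i-\rho$. Algorithms whose noise depends on earlier outputs, such as those that refresh the threshold after each $\top$, are outside this class.

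Let $V^*$ be the infimum of $\sup_i\operatorname{Var}Z_i$ over additive SVTs that are $\epsilon$-DP on all finite streams. This variance is the objective used in [11], where Laplace noise with $\epsilon_1:\epsilon_2=1:(2c)^{2/3}$ attains $2(1+(2c)^{2/3})^3\Delta^2/\epsilon^2$.

**Theorem 7.** *There are absolute constants $\kappa>0$ and $c_0$ such that, for all $c\ge c_0$ and $0<\epsilon\le1$,*
$$4c^2+\kappa c^{4/3}\ \le\ \frac{\epsilon^2}{\Delta^2}V^*\ \le\ \bigl(1+(2c)^{2/3}\bigr)^3=4c^2+O(c^{4/3}).$$

The upper bound comes from the known use of one-sided noise [4]. Take $\rho=\mathsf{Exp}(\Delta/\epsilon_1)$ and $\nu_i=\mathsf{Exp}(2c\Delta/\epsilon_2)$. When we pass to a neighbor and raise $\rho$ by $\Delta$, the density of $\rho$ loses a factor $e^{\epsilon_1}$. No negative outcome becomes less likely, and each positive outcome loses at most a factor $e^{\epsilon_2/c}$. So the algorithm is $(\epsilon_1+\epsilon_2)$-DP, and the allocation of [11] gives the stated variance.

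For the lower bound, we first show that noise of nearly optimal variance behaves like exponential noise plus a small common shift. We then show that this shift is too small to hide how long the algorithm runs.

### 5.1 An Inequality for Waiting Times

Let $n=c-1$, and rescale so that $\Delta=\epsilon/(2n)$. Absorb the means of the $Z_i$ into the thresholds, so that $\mathbb EZ_i=0$. Suppose, for a contradiction, that
$$\sup_i\mathbb EZ_i^2\le1+\delta,\qquad\delta=\kappa n^{-2/3}, \tag{7}$$
where $\kappa\in(0,1]$ is chosen at the end. Ruling out (7) suffices, because $4n^2(1+\delta)\ge4c^2+\kappa c^{4/3}$ for large $c$.

Below, constants in $O(\cdot)$ are absolute, and $n$ is large in terms of $\kappa$. Fix a multiple $h$ of $\Delta$ in $[1/n,2/n]$. One exists because $\epsilon\le1$.

For a large integer $K$, define the random functions
$$p(t)=\frac{\#\{i\le K:Z_i\ge t\}}K,\qquad u(t)=-\ln p(t),\qquad\bar u(t)=\min\{u(t),4\ln n\}.$$
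For a set $E$ of nonnegative integers, let
$$N_v(E)=\sum_{m\in E}\binom{n+m-1}me^{-nv}(1-e^{-v})^m,\qquad N_\infty(E)=0.$$
In independent trials with success probability $e^{-v}$, this is the probability that the number of failures before the $n$-th success lies in $E$.

**Lemma 8.** *If $K$ is large enough in terms of $n$, then for every real $t$, every positive multiple $r$ of $h$, and every $E\subseteq\{0,\dots,2n^5\}$,*
$$\mathbb E\Bigl[e^{n(\bar u(t+r)-u(t-r)-2r)}\,N_{\bar u(t+r)}(E)\Bigr]\le\mathbb E\bigl[N_{u(t)}(E)\bigr]+0.01 .$$

*Proof.* Let $S,S'$ be disjoint finite sets of indices with $|S|=n$. We claim that
$$\Pr[Z_i\ge t-r\text{ on }S,\ Z_i<t+r\text{ on }S']\le e^{2nr}\Pr[Z_i\ge t\text{ on }S,\ Z_i<t\text{ on }S'].$$

Consider the output that is $\top$ exactly on $S$. It does not reach the cutoff, since $n<c$. On one input, let $q_i-T_i$ equal $-t+r$ on $S$ and $-t-r$ on $S'$. On the other, let it equal $-t$ on both sets. Give the remaining queries a common value, and let that value tend to $-\infty$. The two inputs are joined by $r/\Delta$ steps, each changing every answer by at most $\Delta$. Since $\epsilon r/\Delta=2nr$, privacy gives the claim.

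Now draw $n$ indices for $S$ and $m$ indices for $S'$, independently and uniformly from $\{1,\dots,K\}$. They are distinct except with probability at most $(n+m)^2/K$. Hence
$$\mathbb E\bigl[p(t-r)^n(1-p(t+r))^m\bigr]\le e^{2nr}\,\mathbb E\bigl[p(t)^n(1-p(t))^m\bigr]+\frac{(n+m)^2}K .$$
On the left, replace $p(t+r)$ by $e^{-\bar u(t+r)}$, which is at least as large. Multiply by $\binom{n+m-1}me^{-2nr}$ and sum over $m\in E$. For large $K$, the error terms total at most $0.01$. ∎

### 5.2 The Shape of Nearly Optimal Noise

Fix $K$ as in Lemma 8.

**Lemma 9.** *Assume (7). There are an absolute constant $C\ge1$ and an event $H$ of probability at least $0.98$ on which some number $\rho$ satisfies*
$$|\rho|\le C\sqrt\delta,\qquad|u(t)-(t+1-\rho)|\le C\delta\quad\text{for all }t\in[1/2,5/2].$$

*Proof.* For $v>0$, let $Q(v)=\max\{t:u(t)\le v\}$. Then $u(t)\le v$ if and only if $t\le Q(v)$. So $Q$ maps $\mathsf{Exp}(1)$ to the empirical distribution of $Z_1,\dots,Z_K$, and
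$$M:=\int_0^\infty Q(v)^2e^{-v}\,dv=\frac1K\sum_{i\le K}Z_i^2\qquad\text{satisfies}\qquad\mathbb EM\le1+\delta .$$
Write $Q(v)=v-1+R(v)$.

**The function $R$ is almost nondecreasing.** Apply Lemma 8 with $E=\{0,\dots,2n^5\}$. By Markov's inequality, $N_v(E)\ge1/2$ whenever $v\le4\ln n$. Thus, for all $s<s'$ in $2h\mathbb Z$,
$$\mathbb E\,e^{n(\bar u(s')-u(s)-(s'-s))}\le3 .$$
There are at most $5n^6$ such pairs in $[-3n^2,3n^2]$. By Markov's inequality and a union bound, all of them satisfy
$$\bar u(s')\le u(s)+s'-s+\frac{7\ln n}n \tag{8}$$
on an event $G_0$ of probability at least $1-15/n$.

Let $G=G_0\cap\{M\le2\}$ and $I=[n^{-4},4\ln n]$. Since $Q$ is nondecreasing, $Q(v)^2\min\{e^{-v},1-e^{-v}\}\le M$. On $G$, therefore, $|Q|\le2n^2$ throughout $I$.

Given $v\le v'$ in $I$, choose grid points $s\in(Q(v)-2h,Q(v)]$ and $s'\in(Q(v'),Q(v')+2h]$. Then $u(s)\le v$ and $\bar u(s')\ge v'$. So on $G$, inequality (8) gives
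$$R(v')\ge R(v)-\zeta,\qquad\text{where }\zeta=\frac{7\ln n+8}n=o(\delta). \tag{9}$$

**Variation in $R$ costs variance.** Let $X,X'$ be independent $\mathsf{Exp}(1)$ variables, and let $\langle\cdot\rangle$ denote expectation over them alone. Put $Y=(X-X')(R(X)-R(X'))$. Expanding $M=\langle(X-1+R(X))^2\rangle$ gives
$$M=1+\langle Y\rangle+\langle R(X)^2\rangle .$$

We bound the negative part of $Y$ on $G$. If $X,X'\in I$, then $Y\ge-\zeta|X-X'|$ by (9). The remaining case has probability at most $4n^{-4}$. Also $\langle R(X)^2\rangle^{1/2}\le1+\sqrt2$ on $G$. By Hölder's inequality with exponents $4,2,4$, the remaining case contributes $O(1/n)$ to $\langle|Y|\rangle$. Hence, on $G$,
$$M-1\ge\Psi-O(\zeta),\qquad\text{where }\Psi=\langle|Y|\rangle+\langle R(X)^2\rangle .$$

Outside $G$, either $M-1>1$, or $G_0$ fails and $M-1\ge-1$. Taking expectations gives
$$\mathbb E[\Psi\mathbf 1_G]+\Pr[G^{\mathsf c}]\le\delta+O(\zeta)\le2\delta .$$
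Let $H=G\cap\{\Psi\le200\delta\}$. Then $\Pr[H]\ge0.99-2\delta\ge0.98$.

**On $H$, the function $R$ is almost constant.** Let $v,v'\in[1,4]$. For all $a\in[1/2,1]$ and $b\in[4,5]$, inequality (9) gives
$$R(v')-R(v)\le|R(b)-R(a)|+2\zeta .$$
The average of $|R(b)-R(a)|$ over this rectangle is $O(\langle|Y|\rangle)$. So $R$ varies by $O(\delta)$ on $[1,4]$. Since $\langle R(X)^2\rangle\le200\delta$, the number $\rho=R(1)$ has $|\rho|=O(\sqrt\delta)$.

We have shown that $|Q(v)-(v-1+\rho)|=O(\delta)$ on $[1,4]$. The equivalence of $u(t)\le v$ and $t\le Q(v)$ turns this into the stated bound on $u$. ∎

### 5.3 Completing the Lower Bound

*Proof of Theorem 7.* Take $\kappa=(40C^2)^{-2/3}$. Let $r$ be a multiple of $h$ in $[8C\sqrt\delta,10C\sqrt\delta]$. For large $n$, such an $r$ exists and is at most $1/2$. For $t\in[1,2]$, let
$$E_t=\{m\in\{0,\dots,2n^5\}:\ n+m\ge ne^{t+1+r/2}\}.$$
On $H$, Lemma 9 gives
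$$u(t)\le t+1+r/4,\qquad t+1+3r/4\le u(t+r)\le4 .$$
In particular, $\bar u(t+r)=u(t+r)$.

Under $N_v$, the total number of trials $n+m$ has mean $ne^v$ and standard deviation at most $\sqrt n\,e^v$. Since $nr^2\to\infty$, Chebyshev's inequality shows that, on $H$,
$$N_{u(t)}(E_t)\le0.01,\qquad N_{u(t+r)}(E_t)\ge0.99 .$$
Lemma 8 therefore gives, for every $t\in[1,2]$,
$$0.99\;\mathbb E\bigl[e^{n(u(t+r)-u(t-r)-2r)}\mathbf 1_H\bigr]\le0.01+\Pr[H^{\mathsf c}]+0.01\le0.04 . \tag{10}$$

On $H$, put $d(t)=u(t)-(t+1-\rho)$. Then
$$\int_1^2\bigl(u(t+r)-u(t-r)-2r\bigr)\,dt=\int_{2-r}^{2+r}d(t)\,dt-\int_{1-r}^{1+r}d(t)\,dt\ge-4rC\delta .$$
Also $4nrC\delta\le40C^2\kappa^{3/2}=1$. Integrate (10) over $t\in[1,2]$ and apply Jensen's inequality to that integral. The result is $0.99\cdot0.98/e\le0.04$, which is false. So (7) cannot hold. ∎

## 6. Related Work

SVT originates with Dwork et al. [5]. The numeric versions in [6, 11] pay separately for tests and values. Our privacy proof follows the pattern of [11], including its use of a single threshold noise for all $c$ positive outcomes. Cohen et al. [3] extended that idea to tests by arbitrary private algorithms.

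The closest work to Section 3 concerns information that SVT can release at no extra cost. Wang et al. [14] showed that it can publish the gap between the noisy query and the noisy threshold. Ding et al. [4] combined such gaps with separately budgeted measurements, and also analyzed SVT with one-sided noise. Liu et al. [10] studied exponential query noise further. Both [4] and [10] optimize the budget ratio for particular noise families, whereas Theorem 7 ranges over all joint distributions.

Measuring many values with bounded noise of a shared random width comes from the $\ell_\infty$ mechanism of Steinke and Ullman [12]. That mechanism is an instance of the $K$-norm mechanism of Hardt and Talwar [7]. Under approximate DP, other ways of charging for positive outcomes are available [2, 9]. Our lower bounds do not address that setting.

Packing and volume lower bounds for pure DP go back to [7], and Theorem 5 is a weighted argument of this kind. The averaging in Lemma 6 follows the idea behind the reduction to data-oblivious mechanisms of Bhaskara et al. [1]. Steinke and Ullman [13] proved lower bounds for selection under approximate DP.

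To our knowledge, the tilted measurement, the formula for $F$ with its matching lower bound, and the $c^{4/3}$ lower bound are new.

## 7. Conclusion

The two budget splits in SVT behave differently. The costs of testing and measuring need not add. For large $c$ and $k/c$, with $F=o(c)$, their optimal joint cost is $(1+o(1))F$, whether or not the queries are known in advance. In contrast, for additive SVTs on unbounded streams, the relative overhead of order $c^{-2/3}$ caused by the threshold cannot be removed. We have not determined the constant in front of $c^{4/3}$, or whether noise that depends on earlier outputs can reduce that term.

## Appendix: Proof of Lemma 6

Identify a dataset with its histogram in $\mathbb Z^{\mathcal U}$, and write $[u]$ for the histogram of the single tuple $u$. The queries define a linear map $q:\mathbb Z^{\mathcal U}\to\mathbb Z^k$. Both universes contain the unit vectors $e_i$, so $s(\mathbf x)=\sum_ix_i[e_i]$ satisfies $q(s(\mathbf x))=\mathbf x$.

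Fix a basis of the lattice $\ker q$. Let $K_N$ be a combination of the basis vectors with independent coefficients, each uniform on $\{1,\dots,N\}$. Define
$$D_N(\mathbf x)=N^2\sum_{u\in\mathcal U}[u]+K_N+s(\mathbf x).$$
For each fixed $\mathbf x$, this histogram is nonnegative for all large $N$. By symmetry, its first term contributes the same integer $T_N$ to every query. Thus $q_i(D_N(\mathbf x))=T_N+x_i$.

Run the algorithm on $D_N(\mathbf x)$ with threshold $T_N$. Replace each released value $a_i$ by
$$J_i=\{j\in\mathbb Z:\ j\ge-\tau,\ |T_N+j-a_i|\le\alpha\},$$
and discard the output if the result is not a report. Let $P^N_{\mathbf x}(y)$ be the probability of obtaining the report $y$. These measures have total mass at most $1$ and satisfy property 2.

Adding a tuple $u$ to $D_N(\mathbf x)$ gives the expression for $D_N(\mathbf x+u)$, except that $K_N$ is translated by $[u]-s(u)$. This is a fixed vector of $\ker q$, so the translation changes the distribution of $K_N$ by $O(1/N)$ in total variation. Here the constant may depend on $k$. Privacy gives
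$$P^N_{\mathbf x}(y)\le e^\epsilon\bigl(P^N_{\mathbf x+u}(y)+O(1/N)\bigr).$$

There are countably many pairs $(\mathbf x,y)$. So along some subsequence, every $P^N_{\mathbf x}(y)$ converges to a limit $P_{\mathbf x}(y)$. The limits satisfy property 1, and have total mass at most $1$ by Fatou's lemma. Property 2 passes to the limit because only finitely many reports are correct for a given $\mathbf x$. ∎
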